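# The Price of Not Knowing the Feedback Model in Learning from Language Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Language Feedback (LLF), an agent can check whether a message agrees with a hypothesis, but it cannot predict which messages an action will draw. We determine what this costs. We give one algorithm that uses only a hypothesis verifier and the reward mapping. On every feedback mapping that the verifier reads efficiently, it competes with the minimax agent that knows the mapping.

Let $R$ be the regret of that informed agent on the hardest set of candidate hypotheses, when it receives feedback only on actions that the candidates recommend. Up to logarithmic factors, our regret over $T$ rounds is $R$ for rewards that measure distance to a target, $d^2R$ for rewards of rank $d$, and $R^{1/3}T^{2/3}$ for arbitrary rewards. Against an informed agent that receives feedback on all $K$ actions, the bounds are $KR$, $KdR$ and $\sqrt{KRT}$. All of these rates are optimal. They yield a necessary and sufficient condition for learning from a verifier alone.

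## 1 Introduction

Language feedback is open-ended. A teacher may grade an answer, point to the first mistake, correct it, or say nothing, and the student is not told in advance which to expect. Xu et al. (2025) built this into their model of LLF. Their agent has a *hypothesis verifier*, which scores a message after it arrives, but it has no model of how messages are produced. This separates LLF from partial monitoring, where exploration is planned from a known signal function.

Their algorithm, HELiX, has a regret bound in terms of the transfer eluder dimension. As they point out, that dimension is infinite on some trivial problems, so the bound does not compare the agent with the best achievable regret. This leaves a basic question open:

*How much does an agent lose by being able to judge feedback but not to predict it?*

We answer it up to logarithmic factors, for verifiers that extract a constant fraction of the information in a message.

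**First, we identify what a verifier-only agent can be asked to match.** If one obscure action unlocks the answer, an agent that knows the feedback mapping plays it at once, and any other agent must search. We therefore use two benchmarks. One is the unrestricted informed agent. The other receives feedback only on actions recommended by a candidate hypothesis. No guarantee that survives removing hypotheses and adding useless actions can beat the second benchmark (Proposition 1).

**Second, we give one algorithm that competes with both benchmarks on all feedback mappings at once.** Table 1 lists its guarantees (Theorem 2). The algorithm is not told the benchmark regret, the noise level or the feedback type. When the reward measures distance to a correct answer, not knowing the feedback mapping costs only logarithmic factors against the second benchmark, however many actions there are.

**Third, we prove that the remaining losses are unavoidable** (Theorem 3). In particular, an informed agent can have constant regret while every verifier-only agent has regret $\Omega(T^{2/3})$.

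**Table 1.** Optimal regret of a verifier-only agent when the informed agent has regret $R$, up to logarithmic factors. The smallest applicable entry of a row, or $T$, is the rate.

| Informed agent receives feedback on | Distance rewards | Rank $d$ | Arbitrary rewards |
|---|---|---|---|
| recommended actions | $R$ | $d^2R$ | $R^{1/3}T^{2/3}$ |
| all $K$ actions | $KR$ | $KdR$ | $\sqrt{KRT}$ |

## 2 Learning from Language Feedback

### 2.1 Formal Setup

There is a set $\mathcal H$ of $N\ge2$ hypotheses, a set $\mathcal A$ of $K$ actions, and a countable set $\mathcal O$ of messages, which includes a silent message $\bot$. Each hypothesis $\eta$ has a reward function $r_\eta:\mathcal A\to[0,1]$ and a feedback function $f_\eta:\mathcal A\to\Delta(\mathcal O)$. It also *recommends* one fixed optimal action $a_\eta$.

The true hypothesis is $\eta^*$, and we write $r^*=r_{\eta^*}$ and $f^*=f_{\eta^*}$. In each of $T\ge2$ rounds, the agent plays $A_t$ and observes $O_t\sim f^*(A_t)$. Rewards are hidden. Define

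$$g_\eta(a)=r_\eta(a_\eta)-r_\eta(a),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T g_{\eta^*}(A_t).$$

A distribution in place of a hypothesis or an action denotes an average, as in $g_q(a)=\mathbb E_{\eta\sim q}\,g_\eta(a)$. For a nonempty set $V\subseteq\mathcal H$, let $g_V(a)=\max_{\eta\in V}g_\eta(a)$ and

$$v(V)=\min_{\pi\in\Delta(\mathcal A)}\max_{\eta\in V}g_\eta(\pi)=\max_{q\in\Delta(V)}\min_a g_q(a).$$

We keep the assumptions of Xu et al. throughout.

**Assumption 1.** The agent knows $T$, the reward mapping $\eta\mapsto r_\eta$, and a verifier $\ell:\mathcal A\times\mathcal O\times\mathcal H\to[0,1]$, which is zero on $\bot$. Feedback is unbiased: $\eta\in\arg\min_{\eta'}\mathbb E_{O\sim f_\eta(a)}\,\ell(a,O,\eta')$ for all $a$ and $\eta$.

An agent with only this knowledge is *verifier-only*. An *informed* agent also knows the feedback mapping $\eta\mapsto f_\eta$.

Two numbers describe the rewards. The *rank* $d$ is the rank of the matrix $(g_\eta(a))$, which we assume is nonzero. The *triangle constant* $\alpha\in[1,\infty]$ is the least number such that

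$$g_\eta(a)\le\alpha\,[\,g_\eta(b)+g_{\eta'}(b)+g_{\eta'}(a)\,]\qquad\text{for all }\eta,\eta',a,b.\tag{1}$$

If $g_\eta(a)$ is the distance from $a$ to $a_\eta$ in a metric, then $\alpha=1$. This covers exact-match, Hamming and edit-distance rewards. Squared distances give $\alpha\le3$. Linear rewards in dimension $d_0$ give $d\le d_0+1$.

### 2.2 Informed Benchmarks

**Definition 1.** Let $R^{\rm all}$ be the minimax regret of an informed agent. For nonempty $V\subseteq\mathcal H$, let $R(V)$ be its minimax regret over $\eta^*\in V$ when every action outside $\{a_\eta:\eta\in V\}$ returns $\bot$. Set $R^{\rm rec}=\max_V R(V)$.

In the problem defining $R(V)$, the agent knows $V$ and may still play every action.

### 2.3 Measuring Information in Feedback

Fix $a$ and $\eta$, and let $X=\ell(a,O,\eta)-\ell(a,O,\eta^*)$ with $O\sim f^*(a)$. Define

$$\mu(a,\eta)=\mathbb EX\ge0,\qquad I(a,\eta)=\frac{\mu(a,\eta)^2}{\mathbb EX^2+\mu(a,\eta)},$$

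with $I=0$ when $\mu=0$. The quantity $I$ is the rate at which the verifier gathers evidence against $\eta$. Always $\mu^2/2\le I\le\mu\le1$. If the verifier is *self-consistent*, meaning that $\eta^*$ has zero loss, then $I\ge\mu/2$.

An informed agent gathers evidence at the Hellinger rate

$$h(a,\eta)=1-\sum_o\sqrt{f^*(o\mid a)\,f_\eta(o\mid a)}.$$

**Definition 2.** The *inefficiency* $\kappa\in[1,\infty]$ is the least number such that $h(a,\eta)\le\kappa I(a,\eta)$ for all $a$, $\eta$ and $\eta^*$.

Any comparison with an informed agent needs such a quantity, because $\ell\equiv0$ satisfies Assumption 1. Our algorithm does not know $\kappa$.

**Example 1.** Suppose feedback is deterministic and the verifier is self-consistent. If every hypothesis that would have produced a different message has loss at least $\gamma$, then $\kappa\le2/\gamma$. With a 0–1 verifier, this gives $\kappa\le2$ for all four feedback types in the reasoning example of Xu et al.

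For Bernoulli rewards with means in $[1/4,3/4]$ and squared loss, a mean difference $\delta$ gives $h\le\delta^2$ and $I\ge\delta^2/5$. Hence $\kappa\le5$.

## 3 Learnability

### 3.1 Recommended Actions Give the Right Benchmark

A *padded restriction* of a problem is formed in two steps. Restrict the hypotheses to a set $V$. Then replace each action that $V$ does not recommend by finitely many copies with the same rewards and verifier. One copy keeps its feedback, and the others return $\bot$. This operation does not increase $N$, $d$, $\alpha$, $\kappa$, $R^{\rm all}$ or $R^{\rm rec}$.

**Proposition 1.** *For every problem and every verifier-only agent, the supremum of the agent's regret over padded restrictions and true hypotheses is at least $R^{\rm rec}$.*

When actions are arbitrary strings, useless actions are plentiful, so $R^{\rm rec}$ is the most one can hope for.

### 3.2 The Stalemate Coefficient

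A set of hypotheses is in a stalemate if no action satisfies them all and their own recommendations produce little evidence against them. To measure this, define the *spread* of a prior $q$ by

$$w(q)=\max_{\eta\in\operatorname{supp}q}\ \max_a\ \frac{g_\eta(a)}{g_q(a)}\ \ge1.$$

Removing mass $1/(2w(q))$ from $q$ removes at most half of the expected gap of any action.

**Definition 3.** For $\epsilon>0$, the *stalemate coefficient* is

$$D^{\rm rec}(\epsilon)=\sup_{q:\ \min_a g_q(a)\ge\epsilon}\ \frac1{w(q)}\ \min_{a\in\{a_\eta:\,\eta\in\operatorname{supp}q\}}\frac{g_q(a)}{I_q(a)}.$$

The coefficient $D^{\rm all}(\epsilon)$ is defined in the same way, with the inner minimum over all actions. Division by zero gives $\infty$, and an empty supremum is $0$.

These coefficients depend on the feedback mapping only through $f^*$. They still bound the regret of an agent that knows the whole mapping.

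**Proposition 2.** *Let $\kappa<\infty$. For every $\eta^*$, every $\epsilon>0$, and $\bullet\in\{\mathrm{rec},\mathrm{all}\}$,*

$$R^\bullet\ \ge\ \frac18\min\Big\{\epsilon T,\ \frac{D^\bullet(\epsilon)}{16\kappa}\Big\}.$$

### 3.3 Finite Transfer Eluder Dimension Rules Out Stalemates

**Proposition 3.** *Let $\epsilon\in(0,1]$, let $d_{TE}$ be the $(\epsilon/4)$-transfer eluder dimension, and put $d'=32\,d_{TE}\log^2(4/\epsilon)$. Then $D^{\rm rec}(\epsilon)\le2d'^2/\epsilon^3$. For a self-consistent verifier, $D^{\rm rec}(\epsilon)\le2d'/\epsilon$.*

The converse fails, and optimism can fail with it.

**Example 2.** Take two actions and two hypotheses, with reward vectors $(1,\frac12)$ and $(0,\frac12)$. The first action is silent. The second names the true hypothesis, and the verifier gives the other hypothesis loss $1$. Then $\alpha=1$, $\kappa=2$ and $R^{\rm rec}\le\frac12$, but the transfer eluder dimension is infinite.

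If HELiX starts with the first action, it plays that action forever and has linear regret under the second hypothesis. Theorem 2 below gives regret $O(\log^4T)$.

## 4 SPREE Algorithm

Our algorithm is SPREE (Spread-Regularized Exploration and Elimination). It keeps a set $V$ of surviving hypotheses and exploits when they nearly agree. Otherwise it samples an action, often a recommended one, and tests it. It never estimates how informative an action is. The main design choice is the distribution from which hypotheses are sampled.

Put

$$L=\log N,\qquad \beta=\log(2NT^3),\qquad \Lambda=4L\big(3+2\log(1+dT^2)\big).$$

**Tests.** The procedure $\mathrm{Test}(a,n)$ plays $a$ for $n$ rounds and observes $O_1,\dots,O_n$. It removes $\eta$ from $V$ if there are $\eta'\in\mathcal H$ and $\lambda\in\{j/(2T):1\le j\le T\}$ with

$$\prod_{i=1}^n\Big(1+\lambda\big[\ell(a,O_i,\eta)-\ell(a,O_i,\eta')\big]\Big)\ge e^\beta .$$

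**Two regularized priors.** Choose hypotheses $\eta_1,\dots,\eta_d$ whose gap vectors span the largest $d$-dimensional volume. By Cramer's rule,

$$g_\eta(a)=\langle x_\eta,\phi_a\rangle,\qquad x_\eta\in[-1,1]^d,\qquad \phi_a=(g_{\eta_i}(a))_{i\le d}\in[0,1]^d .$$

Define

$$F_1(q)=\log\Big(1+T\min_a g_q(a)\Big),\qquad F_2(q)=\frac1d\log\det\Big(\mathrm{Id}+dT^2\,\mathbb E_{\eta\sim q}\,x_\eta x_\eta^\top\Big).$$

Both functions are concave and take values in $[0,\log(1+dT^2)]$. With $\mathrm{Ent}$ denoting Shannon entropy, let

$$\Phi_i(V)=\max_{q\in\Delta(V)}\big\{LF_i(q)+\mathrm{Ent}(q)\big\},$$

and let $q^i_V$ be the maximizer. The terms $F_i$ keep the spread small. The entropy ensures that eliminating prior mass is lasting progress.

> **Algorithm 1: SPREE**
>
> Set $V=\mathcal H$, $B=6$, and $G_\eta=0$ for all $\eta$. While rounds remain:
>
> 1. If $v(V)\le B/T$, play a policy attaining $v(V)$ until the end.
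> 2. Let $q^0(\eta)\propto e^{G_\eta/B}$ on $V$, and let $q=\frac13(q^0+q^1_V+q^2_V)$.
> 3. Let $p(a)=\frac12\,q(\{\eta:a_\eta=a\})+\frac1{2K}$.
> 4. Call $(a,n)$ *admissible* if $n\in\{1,2,4,\dots\}$ and $n\,g_V(a)\le B$. Draw an admissible pair with probability proportional to $p(a)/(n\,g_q(a))$.
> 5. Run $\mathrm{Test}(a,n)$, and add $n\,g_\eta(a)$ to each $G_\eta$.
> 6. If $\max_{\eta\in V}G_\eta\ge\Lambda B$, double $B$ and reset every $G_\eta$ to $0$.
>
> If $V$ becomes empty, play arbitrarily.

Here $G_\eta$ is the regret incurred since the last doubling if $\eta$ is true. The agent can compute it even though rewards are hidden.

### 4.1 Analysis

Let

$$\omega=\min\{\alpha,d\},\qquad \omega_\epsilon=\min\{\omega,1/\epsilon\},\qquad \iota=\log^2(NT)\log^2(dT).$$

The letters $C$ and $c$ denote positive universal constants. The first bound requires no condition on $\kappa$.

**Theorem 1.** *Under Assumption 1, for every $\epsilon>0$, SPREE satisfies*

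$$\mathrm{Regret}(T)\le C\iota\Big(1+\epsilon T+\min\big\{\omega_\epsilon^2D^{\rm rec}(\epsilon),\ K\omega_\epsilon D^{\rm all}(\epsilon)\big\}\Big).$$

The proof is in Appendix A. Together with Proposition 2, it gives our main result.

**Theorem 2.** *For every unbiased feedback mapping with $\kappa<\infty$ and every $\eta^*$, SPREE satisfies both*

$$\mathrm{Regret}(T)\le C\iota\Big(1+\min\big\{\kappa\,\omega^2R^{\rm rec},\ (\kappa R^{\rm rec})^{1/3}T^{2/3}\big\}\Big)$$

*and*

$$\mathrm{Regret}(T)\le C\iota\Big(1+\min\big\{\kappa K\omega R^{\rm all},\ \sqrt{\kappa KR^{\rm all}T}\big\}\Big).$$

*Proof.* If $\epsilon>8R^\bullet/T$, Proposition 2 forces $D^\bullet(\epsilon)\le128\kappa R^\bullet$. Theorem 1 with $\epsilon=(8R^\bullet+1)/T$ and $\omega_\epsilon\le\omega$ gives the first term of each minimum.

For the second terms, use $\omega_\epsilon\le1/\epsilon$ and take, respectively,

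$$\epsilon=9(\kappa R^{\rm rec}/T)^{1/3}+1/T\qquad\text{and}\qquad\epsilon=9(\kappa KR^{\rm all}/T)^{1/2}+1/T.$$

These choices exceed $8R^\bullet/T$ because $R^\bullet\le T$. ∎

For bounded $\kappa$ and $\omega$, Proposition 1 and Theorem 2 show that $R^{\rm rec}$ is the optimal verifier-only regret on the padded restrictions of *each* problem, up to logarithmic terms. For arbitrary rewards, they characterize learnability.

**Corollary 1.** *Let $(\mathcal P_n)$ be classes of problems closed under padded restriction, with $\log N$ and $\kappa$ at most $\mathrm{poly}(n)$. The following are equivalent, where each bound is required for all $n$, all $T$ and all problems in $\mathcal P_n$.*

1. *Some verifier-only agent has regret at most $\mathrm{poly}(n)\,T^{1-\gamma}$ for some $\gamma>0$.*
2. *$R^{\rm rec}\le\mathrm{poly}(n)\,T^{1-\gamma}$ for some $\gamma>0$.*
3. *SPREE has regret at most $\mathrm{poly}(n)\,T^{1-\gamma}$ for some $\gamma>0$.*

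*Proof.* Proposition 1 gives 1 ⇒ 2, Theorem 2 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate. ∎

### 4.2 The Price Cannot Be Reduced

**Theorem 3.** *Fix $T\ge2$, $R\ge2$, an integer $d\ge2$, and a verifier-only agent.*

*(a) There is a problem with $\kappa\le2$, rank at most $d$, and $R^{\rm rec}\le R$, on which for some $\eta^*$*

$$\mathrm{Regret}(T)\ge c\min\{d^2R,\ R^{1/3}T^{2/3},\ T\}.$$

*(b) For every $K\ge\max\{4,d\}$, there is a problem with $K$ actions, $\kappa\le2$, rank at most $d$, and $R^{\rm all}\le R$, on which for some $\eta^*$*

$$\mathrm{Regret}(T)\ge c\min\{KdR,\ \sqrt{KRT},\ T\}.$$

*Both problems have at most $d$ hypotheses. For $d=2$, they have $\alpha=1$.*

In the construction, many actions produce statements of the form "hypothesis $i$ is wrong". One of these actions is honest, and the others pick $i$ at random. An informed agent needs a single honest statement. A verifier-only agent must hear many statements from many actions before it can rely on any of them. The proof is in Appendix B.4.

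## 5 Related Work

The model and the idea of exploiting under consensus come from Xu et al. (2025). They prove a $T^{3/4}$ bound under finite transfer eluder dimension and ask for a refinement that also bounds regret from below. Propositions 1–3 provide one for the benchmark $R^{\rm rec}$. Li et al. (2026) study pure exploration when language feedback reports violated constraints. Neither work compares with an informed agent.

Partial monitoring (Bartók et al., 2014; Lattimore and Szepesvári, 2020) assumes a known signal function. The decision-estimation coefficient (Foster et al., 2021) extends to hidden rewards (Foster et al., 2023) and to known sets of possible feedback laws (Chen and Rakhlin, 2025). These theories bound the worst case over a given model class. If that class contains every unbiased feedback mapping, it contains the silent one, and the worst case is uninformative. Theorem 2 gives a separate guarantee for each mapping.

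The closest precedent is Cohen et al. (2016). They show that, for stochastic losses, hiding a feedback graph costs only logarithmic factors. Their agent samples surviving actions at random and observes losses directly. Proper learning from random or symmetric counterexamples (Angluin and Dohrn, 2017; Braverman et al., 2026) also learns only from recommended actions, for particular families of feedback.

Several ingredients are borrowed. The stalemate coefficient is a relative of the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient. The tests are betting tests (Waudby-Smith and Ramdas, 2024), and step 4 is a form of inverse-gap weighting (Abe and Long, 1999). The prior $q^0$ resembles the tilted posterior of Zhang (2022) and the regret-based weights of Joshi et al. (2025) and Kleinberg et al. (2026). The prior $q^2_V$ regularizes an optimal design (Kiefer and Wolfowitz, 1960), written in a barycentric spanner (Awerbuch and Kleinberg, 2008). The proof of Proposition 2 uses a variant of the Hellinger chain rule (Jayram, 2009), and that of Proposition 3 is a decoupling argument in the style of Zhang (2022). The new steps are Lemmas 2–4. They show that if an informed agent can always find an informative recommendation, then a suitably drawn random recommendation is informative.

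## 6 Conclusion

We determined the worst-case cost of replacing a feedback model by an efficient verifier. Against an informed agent that learns from recommended actions, the cost is logarithmic for distance rewards. For arbitrary rewards, regret $R$ becomes $R^{1/3}T^{2/3}$. One algorithm attains all of these rates.

**Limitations and Open Questions.** We assume a finite hypothesis class, as holds for texts of bounded length. SPREE solves convex programs over that class, and we do not know how to implement it from a few sampled hypotheses. We have not optimized the logarithmic factors, and the lower bounds are for constant $\kappa$. Finally, Theorem 2 is optimal as a function of the benchmarks, but it does not dominate every other guarantee. For unstructured rewards with small transfer eluder dimension, the bound for HELiX can be smaller.

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
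- Angluin, D. and Dohrn, T. (2017). The power of random counterexamples. *ALT*.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*.
- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.
- Braverman, M., Livni, R., Mansour, Y., Moran, S. and Nissim, K. (2026). Learning from equivalence queries, revisited. arXiv:2604.04535.
- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Cohen, A., Hazan, T. and Koren, T. (2016). Online learning with feedback graphs without the graphs. arXiv:1605.07018.
- Foster, D. J., Foster, D. P., Golowich, N. and Rakhlin, A. (2023). On the complexity of multi-agent decision making: from learning in games to partial monitoring. arXiv:2305.00684.
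- Foster, D. J., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- Joshi, N. et al. (2025). Learning to answer from correct demonstrations. arXiv preprint.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- Kleinberg, J., Peale, C. and Reingold, O. (2026). Mistake-bounded language generation. arXiv:2605.10809.
- Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. *COLT*.
- Li, S., Jiang, D. R. and Li, J. (2026). Constraint tree exploration for learning from language feedback. arXiv:2610.09107.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
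- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Xu, W., Nie, A., Zheng, R., Modi, A., Swaminathan, A. and Cheng, C.-A. (2025). Formalizing learning from language feedback with provable guarantees. arXiv:2506.10341.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.

## A Regret Analysis

### A.1 Proof Sketch

**Step 1: Tests are reliable.** A test keeps $\eta^*$ and removes every hypothesis against which it expects enough evidence.

**Step 2: The sampling prior has small spread and measures progress.** Its spread is $O(\omega_\epsilon)$, and eliminating some of its mass lowers a bounded potential.

**Step 3: Informative recommendations are common.** If they were rare, deleting the hypotheses that make them would leave a worse stalemate than $D^{\rm rec}$ allows.

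**Step 4: Progress pays for regret.** Once $B$ is large enough, the potential is a supermartingale, so $B$ is unlikely to double again.

### A.2 Complete Analysis

Let $\tau=32\beta$, $J=1+\lfloor\log_2T\rfloor$, and $\mathcal E(a,n)=\{\eta:nI(a,\eta)\ge\tau\}$. Note that $\eta^*\notin\mathcal E(a,n)$.

**Lemma 1.** *For $n\le T$, with probability at least $1-T^{-2}$, $\mathrm{Test}(a,n)$ keeps $\eta^*$ and removes all of $\mathcal E(a,n)$.*

*Proof.* For $\eta=\eta^*$, each product in the test has expectation at most $1$, by unbiasedness. By Markov's inequality and a union bound, $\eta^*$ is removed with probability at most $NTe^{-\beta}$.

Fix $\eta\in\mathcal E(a,n)$, and use the notation $X,\mu,I$ of Section 2.3. Put

$$\lambda_0=\frac{\mu}{4(\mathbb EX^2+\mu)}=\frac I{4\mu}.$$

Since $I\ge\tau/T$, we have $1/T\le\lambda_0\le1/4$. The grid therefore contains some $\lambda\in[\lambda_0/2,\lambda_0]$. For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$, so

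$$\mathbb E(1+\lambda X)^{-1}\le1-\lambda\mu+2\lambda^2\mathbb EX^2\le1-\lambda\mu/2\le1-I/16.$$

Apply Markov's inequality to the reciprocal of the product with $\eta'=\eta^*$. The product is below $e^\beta$ with probability at most $e^{\beta-nI/16}\le e^{-\beta}$. The total failure probability is at most $2NTe^{-\beta}=T^{-2}$. ∎

**Lemma 2.** *For $\emptyset\ne V'\subseteq V$ and $i\in\{1,2\}$,*

$$\Phi_i(V')\le\Phi_i(V)-q^i_V(V\setminus V').$$

*Proof.* Write $u=q^i_V$, $u'=q^i_{V'}$ and $u_t=(1-t)u+tu'$. We have the identity

$$\mathrm{Ent}(u_t)=(1-t)\big[\mathrm{Ent}(u)+\mathrm{KL}(u\|u_t)\big]+t\big[\mathrm{Ent}(u')+\mathrm{KL}(u'\|u_t)\big].$$

Since $u_t\in\Delta(V)$ and $F_i$ is concave,

$$\Phi_i(V)\ge(1-t)\Phi_i(V)+t\,\Phi_i(V')+t\,\mathrm{KL}(u'\|u_t).$$

Because $u'$ is supported on $V'$,

$$\mathrm{KL}(u'\|u_t)\ge-\log u_t(V')\ge(1-t)\,u(V\setminus V').$$

Combine these inequalities, divide by $t$, and let $t\to0$. ∎

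**Lemma 3.** *Suppose $v=v(V)\ge6/T$, and let $q$ be the prior of step 2. For every action $a$,*

$$g_q(a)\ge v/12\qquad\text{and}\qquad g_V(a)\le25\min\{1/v,\alpha,d\}\,g_q(a).$$

*Proof.* Entropy lies in $[0,L]$, so $F_1(q^1_V)\ge\log(1+Tv)-1$. Since $Tv\ge6$,

$$T\min_a g_{q^1_V}(a)\ge(1+Tv)/e-1\ge Tv/4.$$

This proves the first claim. Since $g_V\le1$, it also proves the second with the factor $1/v$.

For the factor $\alpha$, let $\pi$ attain $v(V)$. Averaging (1) over $b\sim\pi$ and $\eta'\sim q$ gives, for $\eta\in V$,

$$g_\eta(a)\le\alpha\,(2v+g_q(a))\le25\alpha\,g_q(a).$$

For the factor $d$, write $u=q^2_V$ and $M=\mathrm{Id}+dT^2\,\mathbb E_u\,xx^\top$. Fix $\eta\in V$, and consider the path $(1-t)u+t\delta_\eta$. The derivative of $F_2$ at $t=0$ is

$$T^2x_\eta^\top M^{-1}x_\eta-\tfrac1d\operatorname{tr}\big(M^{-1}(M-\mathrm{Id})\big)\ \ge\ T^2x_\eta^\top M^{-1}x_\eta-1.$$

By concavity, the entropy falls by at most $tL$ along this path. Optimality of $u$ therefore gives $x_\eta^\top M^{-1}x_\eta\le2/T^2$. By Cauchy–Schwarz,

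$$g_V(a)^2\le\frac2{T^2}\,\phi_a^\top M\phi_a\le2d\Big(T^{-2}+\mathbb E_{\eta\sim u}\,g_\eta(a)^2\Big).$$

The last expectation is at most $3g_V(a)g_q(a)$. Also $g_V(a)\ge v\ge6/T$ and $g_q(a)\ge1/(2T)$, so $T^{-2}\le g_V(a)g_q(a)/3$. Hence $g_V(a)\le7d\,g_q(a)$. ∎

**Lemma 4.** *Suppose $\min_a g_q(a)\ge2\epsilon$, $w(q)\le w$, and $D=D^{\rm rec}(\epsilon)<\infty$. Let*

$$S=\{a:g_q(a)\le4wD\,I_q(a)\}.$$

*Then $q(\{\eta:a_\eta\in S\})\ge1/(2w)$.*

*Proof.* Suppose not. Let $q'$ be $q$ conditioned on $\{\eta:a_\eta\notin S\}$, a set of mass $z>1-1/(2w)$. For every $a$,

$$z\,g_{q'}(a)\ge g_q(a)-(1-z)\,w\,g_q(a)\ge g_q(a)/2,\qquad z\,I_{q'}(a)\le I_q(a).$$

Thus $\min_a g_{q'}(a)\ge\epsilon$ and $w(q')\le2w$. Every action $a$ recommended by $\operatorname{supp}q'$ lies outside $S$, so

$$\frac{g_{q'}(a)}{I_{q'}(a)}\ge\frac{g_q(a)}{2I_q(a)}>2wD.$$

Using $q'$ in Definition 3 gives $D>D$, a contradiction. ∎

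**Proof of Theorem 1.** We analyze a corrected run in which every test keeps $\eta^*$, removes $\mathcal E(a,n)$, and otherwise acts as written. We also let the last test finish after the horizon, which can only add regret.

Whenever a test is drawn, $g_V(a)\ge v(V)>B/T$, so every admissible $n$ is below $T$. At most $T$ tests begin. By Lemma 1, the real and corrected runs agree with probability at least $1-1/T$. The real regret therefore exceeds that of the corrected run by at most $1$.

Call a maximal period with constant $B$ a *stage*. Put $w=25\omega_\epsilon$ and

$$B_0=\max\Big\{6,\ 24\epsilon T,\ 72\tau J\min\{w^2D^{\rm rec}(\epsilon),\ KwD^{\rm all}(\epsilon)\}\Big\}.$$

We may assume $B_0<\infty$. Within a stage, define

$$\Psi=\log\sum_{\eta\in V}e^{G_\eta/B}+\Phi_1(V)+\Phi_2(V).$$

Always $\Psi\ge\max_{\eta\in V}G_\eta/B\ge0$. At the start of a stage, $\Psi\le\Lambda/4$. We show that $\Psi$, indexed by tests, is a supermartingale in every stage with $B\ge B_0$.

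*Effect of one test.* Suppose $\mathrm{Test}(a,n)$ replaces $V$ by $V'$. Admissibility gives $ng_\eta(a)/B\le1$ on $V$. Using $e^x\le1+2x$ on $[0,1]$ and $\log y\le y-1$, the first term of $\Psi$ changes by at most

$$2n\,g_{q^0}(a)/B-q^0(V\setminus V').$$

Adding Lemma 2 and using $g_{q^0}\le3g_q$ gives

$$\Delta\Psi\le6n\,g_q(a)/B-3\,q(\mathcal E(a,n)).$$

Each action has at most $J$ admissible lengths. If $Z$ is the normalizer in step 4, the conditional drift satisfies

$$\mathbb E[\Delta\Psi]\le\frac3Z\bigg(\frac{2J}B-\sum_a\frac{p(a)}{g_q(a)}\sum_{n\text{ admissible}}\frac{q(\mathcal E(a,n))}n\bigg).\tag{2}$$

*Summing over lengths.* For every $a$ and $\eta$,

$$\sum_{n\text{ admissible}}\frac{\mathbf 1\{\eta\in\mathcal E(a,n)\}}n\ \ge\ \frac{I(a,\eta)}{2\tau}-\frac{g_V(a)}B.\tag{3}$$

To see this, suppose the right side is positive. The least power of two with $n\ge\tau/I(a,\eta)$ satisfies $n\le2\tau/I(a,\eta)<B/g_V(a)$. It is therefore admissible and contributes at least $I(a,\eta)/(2\tau)$.

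*Finding informative actions.* Since $v(V)>B/T\ge24\epsilon$, Lemma 3 gives $g_q\ge2\epsilon$ and $g_V\le wg_q$. Suppose $S$ is a set of actions with $p(S)\ge s$ on which $g_q\le\theta I_q$. Averaging (3) over $q$ shows that each $a\in S$ contributes at least

$$p(a)\Big(\frac1{2\tau\theta}-\frac wB\Big)$$

to the sum in (2). The other actions contribute nonnegative amounts. So the drift is nonpositive provided

$$B\ge2\tau\theta\,(w+2J/s).\tag{4}$$

There are two ways to choose $S$.

- Lemma 4 gives $\theta=4wD^{\rm rec}(\epsilon)$ and $s=1/(4w)$. The right side of (4) is then at most $72\tau Jw^2D^{\rm rec}(\epsilon)$.
- Definition 3 gives a single action with $\theta=wD^{\rm all}(\epsilon)$ and $s=1/(2K)$. Since $w\le25d\le25K$, the right side of (4) is then at most $58\tau JKwD^{\rm all}(\epsilon)$.

For $B\ge B_0$, one of these choices satisfies (4). This proves the supermartingale property.

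*Summing over stages.* Doubling requires $\Psi\ge\Lambda$. By Ville's maximal inequality, a stage with $B\ge B_0$ ends in a doubling with conditional probability at most $1/4$.

The budgets below $B_0$ sum to at most $2B_0$. The first budget that reaches $B_0$ is at most $2B_0$. The expected sum of all budgets used is therefore at most

$$2B_0+2B_0\sum_{i\ge0}(2/4)^i=6B_0.$$

Since $\eta^*\in V$, the tests of a stage incur regret at most $(\Lambda+1)B$. Step 1 incurs expected regret at most $B$. Hence

$$\mathrm{Regret}(T)\le1+6(\Lambda+2)B_0.$$

Finally, $(\Lambda+2)\tau J\le C\iota$, which gives the theorem. ∎

## B Proofs for Supporting Propositions and Lower Bounds

### B.1 Proof of Proposition 1

Fix $V$. Replace each action that $V$ does not recommend by $M$ copies, and choose uniformly at random which copy keeps its feedback. The agent's inputs do not depend on these choices.

First run the agent with all copies silent. This is a valid strategy in the problem defining $R(V)$, so it has regret at least $R(V)$ under some $\eta\in V$. This run is independent of the random choices, so it plays a chosen copy with probability at most $T/M$.

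Until that happens, it coincides with the run on the padded problem. Some choice of copies therefore gives regret at least $R(V)-T^2/M$. Let $M\to\infty$ and maximize over $V$. ∎

### B.2 Proof of Proposition 2

Fix a prior $q$ with $\min_a g_q(a)\ge\epsilon$. Let $w=w(q)$, and let $\theta$ be the inner minimum in Definition 3. For $\bullet=\mathrm{rec}$, work in the problem defining $R(\operatorname{supp}q)$, where $h=0$ on silenced actions. In both cases,

$$h_q(a)\le\kappa\,g_q(a)/\theta\qquad\text{for every }a.$$

Set $b=\min\{\epsilon T,\ \theta/(16\kappa w)\}$. It suffices to show that every informed agent has Bayes regret at least $b/8$ under $q$.

Let $\mathbb Q$ be the law of the interaction when unsilenced actions draw feedback from $f^*$. This is only a reference law, so $\eta^*$ need not lie in $\operatorname{supp}q$. Define

$$Y_t^\eta=\sqrt{\frac{f_\eta(O_t\mid A_t)}{f^*(O_t\mid A_t)}},\qquad W_t^\eta=\prod_{s\le t}Y_s^\eta,$$

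with $Y_t^\eta=1$ on silenced actions. By change of measure, the regret under $\eta$ is at least

$$\mathbb E_{\mathbb Q}\sum_{t\le T}(W_{t-1}^\eta)^2\,g_\eta(A_t).\tag{5}$$

Given the past and $A_t$, the variable $Y=Y_t^\eta$ has $\mathbb EY=1-h$ and $\mathbb EY^2\le1$, where $h=h(A_t,\eta)$. Let $\varphi(x)=(1-x)_+^2$. We claim that

$$\mathbb E\,\varphi(xY)\le\varphi(x)+2h\qquad\text{for all }x\ge0.\tag{6}$$

For $x\le1$, this follows from $\mathbb E(1-xY)^2\le(1-x)^2+2xh$. For $x>1$, it follows from $\varphi(xY)\le\varphi(Y)$ and the case $x=1$.

Let $\sigma$ be the first $t$ with $\sum_{s\le t}g_q(A_s)\ge b$. Then $\sigma\le T$, and the event $\{t<\sigma\}$ is determined before $O_t$ is drawn. Let $U$ be the set of $\eta$ with $W_t^\eta\le1/2$ for some $t<\sigma$.

Apply (6) to $W^\eta$, frozen after round $\sigma-1$ or upon first reaching $[0,1/2]$. Since $\varphi\ge1/4$ on that interval,

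$$\mathbb Q(\eta\in U)\le8\,\mathbb E_{\mathbb Q}\sum_{t<\sigma}h(A_t,\eta).$$

Averaging over $q$ gives $\mathbb E_{\mathbb Q}\,q(U)\le8\kappa b/\theta\le1/(2w)$.

For $\eta\notin U$ and $t\le\sigma$, we have $(W_{t-1}^\eta)^2>1/4$. By the definition of spread,

$$\sum_{\eta\notin U}q(\eta)\,g_\eta(a)\ge\big(1-w\,q(U)\big)_+\,g_q(a).$$

Averaging (5) over $q$, the Bayes regret is at least

$$\frac14\,\mathbb E_{\mathbb Q}\Big[\big(1-w\,q(U)\big)_+\sum_{t\le\sigma}g_q(A_t)\Big]\ \ge\ \frac b4\big(1-w\,\mathbb E_{\mathbb Q}\,q(U)\big)\ \ge\ \frac b8.\qquad∎$$

### B.3 Proof of Proposition 3

Assume $d_{TE}<\infty$. We use one consequence of the definition of transfer eluder dimension (Xu et al., 2025, Definitions 2–3). If $x\ge\epsilon/4$ and pairs $(a_i,\eta_i)_{i\le n}$ satisfy

$$|r_{\eta_i}(a_i)-r^*(a_i)|>x\qquad\text{and}\qquad\sum_{j<i}\mu(a_j,\eta_i)\le x^2\qquad\text{for all }i,$$

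then $n\le d_{TE}$.

Fix $q$ with $\min_a g_q(a)\ge\epsilon$. Let $\pi$ be the law of $a_\eta$ for $\eta\sim q$. Write $\bar g$, $\bar\mu$ and $\bar I$ for the averages of $g$, $\mu$ and $I$ under $\pi\otimes q$.

Let $(A,\eta)$ be any coupling of $\pi$ and $q$. For $x\ge\epsilon/4$, put $P=\Pr(|r_\eta(A)-r^*(A)|>x)$. If $P>0$, then $d_{TE}\ge1$. Draw $2d_{TE}$ independent pairs $(A_i,\eta_i)$ conditioned on this event.

Since $\mu\ge0$, the indices with $\sum_{j<i}\mu(A_j,\eta_i)\le x^2$ form a sequence of the kind above. So at least $d_{TE}$ indices violate that inequality. For $j\ne i$, independence gives $\mathbb E\,\mu(A_j,\eta_i)\le\bar\mu/P^2$. Therefore

$$d_{TE}\,x^2\le2d_{TE}^2\,\bar\mu/P^2,\qquad\text{that is,}\qquad P\le\sqrt{2d_{TE}\,\bar\mu}\,/x.$$

Integrating over $x\in[\epsilon/4,1]$ gives

$$\mathbb E\,|r_\eta(A)-r^*(A)|\le\epsilon/4+\sqrt{2d_{TE}\,\bar\mu}\,\log(4/\epsilon).$$

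Now $\bar g$ equals $\mathbb E[r_\eta(A)-r^*(A)]$ under the coupling $A=a_\eta$, minus the same expectation under the independent coupling. It is thus at most twice the last bound. Since $\bar g\ge\epsilon$, we obtain $\bar\mu\ge\bar g^2/d'$.

The inner minimum in Definition 3 is at most $\bar g/\bar I$, and $w(q)\ge1$. By Jensen's inequality, $\bar I\ge\bar\mu^2/2$. For a self-consistent verifier, $\bar I\ge\bar\mu/2$. Both claims follow. ∎

### B.4 Proof of Theorem 3

**Construction.** Fix integers $k\ge m\ge2$, and put $\rho=1/(R-1)$. Let $\mathcal H=[m]$. The actions are *probes* $b_1,\dots,b_k$ and *safe actions* $s_1,\dots,s_m$, with

$$r_\eta(b_j)=\mathbf 1\{j=\eta\},\qquad r_\eta(s_i)=(1-1/T)\,\mathbf 1\{i\ne\eta\}.$$

Thus $a_\eta=b_\eta$, and the rank is at most $m$. If $m=2$, then $g_1(a)+g_2(a)\ge1$ for all $a$, so $\alpha=1$.

The messages are $[m]\cup\{\bot\}$, and $\ell(a,o,\eta)=\mathbf 1\{o=\eta\}$. There are $k$ feedback mappings, indexed by the honest probe $j$:

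- Safe actions return $\bot$.
- Every probe returns $\bot$ with probability $1-\rho$.
- Otherwise, $b_j$ returns a uniform element of $[m]\setminus\{\eta\}$, and every other probe returns a uniform element of $[m]$.

Each mapping is unbiased. At the honest probe, $h=\mu=\rho/(m-1)$ and $I=\mu/2$ for $\eta\ne\eta^*$. Elsewhere $h=0$. So $\kappa=2$.

**The informed agent.** It plays $b_j$ until it hears some $i\in[m]$, and then plays $s_i$. Its regret is at most $1/\rho+1=R$, so $R^{\rm all}\le R$.

If $k=m$, then $\mathcal H$ recommends every probe, so $R(\mathcal H)\le R$. For $V\ne\mathcal H$, playing $s_i$ with $i\notin V$ gives $R(V)\le1$. Hence $R^{\rm rec}\le R$ when $k=m$.

**The verifier-only agent.** Its inputs do not depend on $j$. Draw $(j,\eta)$ uniformly from $[k]\times[m]$. Let $\mathbb Q$ be the law of the interaction when no probe is honest. The likelihood ratio of $(j,\eta)$ with respect to $\mathbb Q$ is at least $1$ as long as $b_j$ has not returned $\eta$. The Bayes regret is therefore at least

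$$\mathbb E_{\mathbb Q}\sum_{t\le T}\frac1{km}\sum_{j,\eta}\mathbf 1\{b_j\text{ has not returned }\eta\text{ before round }t\}\,g_\eta(A_t).\tag{7}$$

Under $\mathbb Q$, the replies to successive probes form an i.i.d. sequence, which we draw in advance. Put $n_0=\lfloor km/(32\rho)\rfloor$. Let $E$ be the event that no element of $[m]$ appears more than $k/2$ times among the first $n_0$ replies. With $u=\lfloor k/2\rfloor+1$,

$$\mathbb Q(E^c)\le m\Big(\frac{e\,n_0\rho}{mu}\Big)^u\le k\,(e/16)^{k/2}\le\frac12.$$

On $E$, consider a round preceded by at most $n_0$ probes. For each $\eta$, at least $k/2$ of the indicators in (7) equal $1$. The round thus contributes at least $\frac1{2m}\sum_\eta g_\eta(A_t)$. This is at least $1/4$ for a probe and at least $1/(2m)$ for any action.

Either the agent makes $n_0+1$ probes, or all $T$ rounds are of this kind. Since $1/\rho\ge R/2$, the Bayes regret is at least

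$$\frac12\min\Big\{\frac{n_0+1}4,\ \frac T{2m}\Big\}\ \ge\ \frac1{512}\min\Big\{kmR,\ \frac Tm\Big\}.\tag{8}$$

Some pair $(j,\eta)$ has at least this regret.

**Part (a).** Let $x=(T/R)^{1/3}$ and $k=m=\max\{2,\lfloor\min(d,x)\rfloor\}$. If $x<2$, the minimum on the right of (8) is $T/2$. Otherwise $m\le x$, and that minimum is

$$m^2R\ge\tfrac14\min\{d^2R,\ R^{1/3}T^{2/3}\}.$$

**Part (b).** Let $x=\sqrt{T/(KR)}$, $m=\max\{2,\lfloor\min(d/2,x)\rfloor\}$ and $k=K-m$. Then $k\ge K/2\ge m$. If $x<2$, the minimum on the right of (8) is at least $T/4$. Otherwise $m\le x$, and that minimum is

$$kmR\ge\tfrac18\min\{KdR,\ \sqrt{KRT}\}.\qquad∎$$
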